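# The Bias of Deep Echo State Q-Networks: Sharp Width Requirements and Their Application to DSA System Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence guarantee of a deep echo state Q-network (DEQN) for dynamic spectrum access (DSA) contains a variance term, which has been bounded, and a bias term, which has only been estimated empirically. In this paper, we ask how many reservoir neurons are needed to make the bias small. We consider $C$ static, perfectly sensed channels, for which $C+2$ features represent the optimal Q-function exactly. With a norm-constrained readout, every nontrivial bias level requires a width exponential in $C$, and the exact exponent is a rate-distortion function. With an unconstrained least-squares readout, the least width that fits the reward and attains relative bias $\delta$ is $C^{K}$ for large $C$, where $K=(1/\delta)^{\Theta(1/\delta)}$. This is doubly exponential in $1/\delta$. Both lower bounds hold for every frozen feature map. Finally, we show that a random readout can miss the bias almost entirely, and that tying the readout rows across channels removes it in this model.

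**Index Terms.** Deep reinforcement learning (DRL), dynamic spectrum access (DSA), echo state network (ESN), inherent Bellman error, rate-distortion theory.

## I. Introduction

In a DSA network, a secondary user (SU) decides from its sensing history when to transmit and which channel to sense next. A DEQN [1] summarizes this history with a frozen reservoir and trains one linear readout per action. Safavinejad, Chang and Liu [2] analyzed this scheme through the error decomposition of [3]. They bounded the variance term by covering numbers. They estimated the bias term, which is a supremum over all readouts, by one least-squares fit at the initial readout.

This leaves open how wide a reservoir must be before its bias can be small. Two difficulties arise.

- **Challenge 1: A moving target.** The reservoir must fit the Bellman backup of every function that it represents. Adding neurons improves the fit but also creates new targets.
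- **Challenge 2: Error accumulation.** To exploit this self-reference, a lower bound must follow many backups. Each is fitted only approximately, and nonlinear steps amplify earlier errors.

The bias is the inherent Bellman error of [4], and its lack of monotonicity is discussed in [5]. Many guarantees assume that it is small or zero [6], [7]. The work in [8] learns features that are both well conditioned and nearly closed under the backup of a fixed policy. The closest lower bounds known to us concern the approximation of ReLU neurons or Lipschitz functions by linear spaces [9]–[11]. They treat a single nonlinear step, for which $C^{O(1/\delta^2)}$ features suffice, so they cannot give a doubly exponential bound.

The main contributions are as follows:

1. The least width for the bias term of [2] is determined to first order in the exponent. State aggregation by an optimal vector quantizer attains it.
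2. For the least-squares fit, a doubly exponential lower bound and a matching construction are given.
3. Consequences are derived for the conditioning of the reservoir, the empirical estimation of the bias, and the structure of the readout.

The proofs borrow the Hermite expansion of the ReLU [12], the use of tensor powers and traces to bound ranks [13], and von Neumann's idea of restoring a signal after each faulty step [14].

Section II gives the model, Section III the main results, and Section IV the design consequences. Section V concludes the paper. Proofs are in the appendices.

## II. Deep Echo State Q Network

### A. RL Problem Setup

We use the actions and rewards of [2] in a simple environment. The channel state $x$ is uniform on $\{-1,1\}^C$ and fixed during an episode, with $x_i=1$ meaning that channel $i$ is free. The SU first senses every channel once, without error, and then acts in slots $t=1,\dots,T$.

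Its history in slot $t$ is $\omega=(x,i_1,\dots,i_t)$, where $i_t$ is the channel currently sensed. An action $a=(u,i)$ consists of an access decision $u\in\{0,1\}$ and the next channel to sense. The reward is $r=u\,x_{i_t}$, and the next history is $\omega i=(x,i_1,\dots,i_t,i)$.

Under the sampling distribution, $x$, $t$, the sensed channels and the action are independent and uniform. We write $\|\cdot\|$ for the corresponding $L^2$ norm, $|\cdot|$ for the Euclidean norm, and $z_+=\max(z,0)$.

### B. The Q-Network and Its Bias

A *feature map* of width $d$ is any function $h$ from histories to $\mathbb R^d$. This includes every frozen reservoir with $d$ neurons, whatever its activation and weights. A readout $W\in\mathbb R^{2C\times d}$ with rows $w_a$ defines $Q_W(\omega,a)=w_a\cdot h(\omega)$. For a fixed $\gamma\in(0,1)$, the Bellman operator is
$$
\mathcal BQ=r+\gamma\mathcal MQ,\qquad \mathcal MQ(\omega,(u,i))=\mathbf 1\{t<T\}\max_b Q(\omega i,b).
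$$

**Definition 1.** The *bias* of $h$ at readout radius $B>0$ is
$$
\beta=\sup_{\|W'\|_F\le B}\ \inf_{\|W\|_F\le B}\|\mathcal BQ_{W'}-Q_W\|.
$$
We write $\beta_{\rm LS}\le\beta$ for the same quantity with $W$ unconstrained.

The bias term of [2] is $4\beta^2$. Representing the optimal Q-function is easy here, since
$$
Q^*(\omega,(u,i))=u\,x_{i_t}+\gamma\mathbf 1\{t<T\}(x_i)_++\Big(\max_jx_j\Big)_+\sum_{l=2}^{T-t}\gamma^l \tag{1}
$$
needs only $C+2$ features.

## III. Theoretical Analysis of the Bias Term

### A. Width Required by the Norm-Constrained Fit

The useless feature map $h=0$ has $\beta^2=1/2$. We ask what it costs to reach a fraction $D$ of this value. Let
$$
R(D)=\min\{I(X;Y):\mathbb E(X-Y)^2\le D\}
$$
be the rate-distortion function, in bits, of a uniform sign $X$. It is continuous, it is positive for $D<1$, and $R(0)=1$.

**Theorem 1.** *Fix $D\in(0,1)$. Let $d^*$ be the least width for which some feature map and some radius $B$ give $\beta^2\le D/2$. If $C,T\to\infty$ with $\ln T=o(C)$, then*
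$$
\log_2d^*=(R(D)+o(1))\,C .
$$

*Proof:* See Appendix B.

To first order in the exponent, no reservoir therefore improves on a lookup table over a quantization of $x$. The proof uses the fact that one backup must be stored in many rows of $W$ within the same norm budget. We next remove this constraint.

### B. Width Required by the Least-Squares Fit

An unconstrained fit depends only on the span of the features. So do the following two quantities.

**Definition 2.** The *reward error* and the *relative bias* of $h$ are
$$
\varepsilon(h)=\inf_W\|r-Q_W\|,\qquad
\delta(h)=\sup_{\sum_b\|w'_b\cdot h\|^2\le1}\ \inf_W\|\mathcal MQ_{W'}-Q_W\|.
$$

For whitened features, meaning $\mathbb E\,hh^\top=I$, we have $|\beta_{\rm LS}-\gamma B\delta(h)|\le\varepsilon(h)$. Thus $\gamma\delta(h)$ is the bias per unit of readout radius.

**Theorem 2.** *There are absolute constants $c_1,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $T\ge1/\delta$. If $\varepsilon(h)\le1/100$ and $\delta(h)\le\delta$, then*
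$$
d\ge\frac15\Big(\frac{C}{1024\,q}\Big)^q\qquad\text{for every integer }1\le q\le(1/\delta)^{c_1/\delta}.
$$

*Proof:* See Appendix C.

**Theorem 3.** *There is an absolute constant $c_2$ such that, for all $C\ge2$, $T\ge1$ and $\varepsilon,\delta\in(0,1/2]$, some feature map has $\varepsilon(h)\le\varepsilon$, $\delta(h)\le\delta$ and*
$$
d\le T^2C^{K},\qquad K=(1/\delta)^{c_2/(\varepsilon^2\delta)} .
$$

*Proof:* See Appendix D.

Take $\varepsilon=1/100$ and $\ln C\le T\le C^{O(1)}$. For fixed small $\delta$ and large $C$, the least width then satisfies
$$
\ln\log_Cd=\Theta\big(\delta^{-1}\ln(1/\delta)\big).
$$
The theorems also locate the point where exponential width becomes unavoidable. If $\delta$ is a small constant times $\ln\ln C/\ln C$, the choice $q=\lfloor C/2048\rfloor$ gives $d\ge2^{\Omega(C)}$. If the constant is large, width $2^{o(C)}$ suffices.

The constructions in Theorems 1 and 3 are general feature maps. We do not claim that a tanh recursion realizes them with the same number of neurons.

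## IV. Application to System Design

### A. Conditioning of the Reservoir

For well-conditioned features, adding neurons reduces the bias very slowly.

**Corollary 1.** *Let $q$ be a sufficiently large integer, let $T\ge\ln q$, and let $C$ be large in terms of $q$. If $d\le C^q$, $\varepsilon(h)\le1/100$ and $\mathbb E\,hh^\top\succeq\lambda I$, then*
$$
\beta\ge\beta_{\rm LS}\ge c\,\gamma B\sqrt\lambda\ \frac{\ln\ln q}{\ln q}
$$
*for an absolute constant $c>0$.*

The factor $\sqrt\lambda$ cannot be dropped, because attenuating high-order features does reduce the bias.

**Proposition 1.** *For every integer $k\ge1$, some feature map of width at most $TC(C+1)^k$ has covariance eigenvalues in $[1/(k+1),1]$, zero reward error, and $\beta_{\rm LS}\le\gamma B/\sqrt{k+2}$.*

### B. Empirical Estimation of the Bias

Replacing the supremum by a random initial readout can hide the bias.

**Proposition 2.** *Let $C\ge8$, $T\ge4$, and let $n\le2^{C-1}$ be even. Some whitened feature map of width $d=Tn+1$ has $\varepsilon(h)^2\le n/2^{C+1}$ and $\delta(h)\ge1/2$, although*
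$$
\mathbb E_{W'}\inf_W\|\mathcal MQ_{W'}-Q_W\|^2\le1/d
$$
*for $W'$ uniform on the unit Frobenius sphere.*

### C. Tying the Readout Rows

The lower bounds rely on each action having a freely chosen row.

**Proposition 3.** *For a feature map of width $(C+4)T$, there is a linear space of readouts of dimension at most $5T$ whose Q-functions include $Q^*$ and are closed under $\mathcal B$.*

The four statements of this section are proved in Appendix E.

## V. Conclusion

We determined how wide a frozen feature map must be for the DEQN bias to be small in a static multichannel environment. The width is exponential in the number of channels for the norm-constrained fit. It is doubly exponential in the inverse relative bias for the least-squares fit. The bounds are asymptotic and concern the convergence guarantee, so they do not imply that a particular training run fails. They show that the conditioning of the features and the structure of the readout can matter far more to that guarantee than additional neurons.

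## Appendix A: Lifting Backups to Tensor Powers

A *field of order $j$* is a function $F(\omega,s)=A_sh(\omega)$ with values in a finite-dimensional Euclidean space, where $s\in\{1,\dots,C\}^j$. The norm $\|F\|$ includes a uniform average over $s$. The *weight* of the field is
$$
[F]=B^{-1}\big(\mathbb E_s\|A_s\|_F^2\big)^{1/2}.
$$
A *fiber* is obtained by fixing everything in $(\omega,s)$ except $x$. On each fiber, the values of a field span at most $d$ dimensions.

For any function $F$ of $(\omega,s)$, put
$$
(\mathsf SF)(\omega,(i,s))=\mathbf 1\{t<T\}F(\omega i,s).
$$
Then $\|\mathsf SF\|\le\|F\|$, and $\mathsf S$ commutes with pointwise maps that vanish at zero. Let $\Phi_k(z)=|z|\,(z/|z|)^{\otimes k}$, with $\Phi_k(0)=0$. In particular, $\Phi_0(z)=|z|$ and $\Phi_1(z)=z$.

**Lemma 1.** *Let $F$ be a field of order $j$, and let $k$ be $1$ or even. There is $a_k=O((k+1)^{5/4})$ such that:*

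*(a) some field $F'$ of order $j+1$ satisfies $\|F'-\mathsf S\Phi_k(F)\|\le a_k\delta(h)\|F\|$;*

*(b) some field $F'$ of order $j+1$ satisfies*
$$
\|F'-\mathsf S\Phi_k(F)\|\le\frac{2a_k\beta}{\gamma}[F],\qquad [F']\le\frac{2a_k}{\gamma\sqrt C}[F].
$$

*Proof:* First consider a scalar function $f=w\cdot h$ with $w\ne0$. If $w$ is the only nonzero row of $W'$, then $\mathcal MQ_{W'}=\mathsf Sf_+$. Fit this target and average the fitted rows over $u$. The result is a scalar field $v$ of order one with
$$
\|v-\mathsf Sf_+\|\le\delta(h)\|f\|. \tag{2}
$$
For (b), take the constrained fits for $W'$ with the single nonzero row $Bw/|w|$ and for $W'=0$. Subtract them, multiply by $[f]/\gamma$, and average over $u$. The difference of the fits has Frobenius norm at most $2B$, so
$$
\|v-\mathsf Sf_+\|\le2\beta[f]/\gamma,\qquad[v]\le2[f]/(\gamma\sqrt C). \tag{3}
$$
Choosing least-norm minimizers, and $v=0$ for $w=0$, makes $v$ measurable in $w$.

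For every $s$, apply (2) or (3) to $f=\xi\cdot F(\cdot,s)$, where $\xi$ is a standard Gaussian vector. Note that $\mathbb E\|\xi\cdot F\|^2=\|F\|^2$ and $\mathbb E[\xi\cdot F]^2=[F]^2$.

In orthonormal Hermite polynomials, $z_+=\sum_k b_kH_k(z)$. Here $b_0=1/\sqrt{2\pi}$, $b_1=1/2$, and $|b_k|=(k-3)!!/\sqrt{2\pi k!}$ for even $k\ge2$ [12]. Stirling's formula gives $a_k:=1/|b_k|=O((k+1)^{5/4})$.

The degree-$k$ Hermite space in $\xi$ is isometric to the space of symmetric $k$-tensors, by $H_k(\xi\cdot e)\mapsto e^{\otimes k}$ for unit vectors $e$. The orthogonal projection of $(\xi\cdot z)_+$ onto it is $b_k\Phi_k(z)$.

Project $v$, as a function of $\xi$, onto this space and divide by $b_k$. This acts linearly on the coefficient vectors of $v$, so the result $F'$ is a field. Bessel's inequality gives all the stated bounds. ∎

Both lower bounds start from the same field. Let $\rho(\omega)=x_{i_t}$ and $X(\omega)=\mathbf 1\{t<T\}\,x/\sqrt C$. Given $f=w\cdot h$, let $v$ approximate $\mathsf Sf$ as in Lemma 1 with $k=1$. Define the order-zero field $F_0(\omega)=(v(\omega,i))_{i\le C}/\sqrt C$. Since $\mathsf S\rho(\omega,i)=\mathbf 1\{t<T\}x_i$,
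$$
\|F_0-X\|\le\|f-\rho\|+\|v-\mathsf Sf\|,\qquad[F_0]=[v]. \tag{4}
$$

## Appendix B: Proof of Theorem 1

We use Shannon's theorem [15]. A quantizer $\hat x$ with $\mathbb E|x-\hat x|^2\le DC$ takes at least $2^{CR(D)}$ values, and one exists with $2^{C(R(D)+o(1))}$ values.

### A. Upper Bound

Take such a quantizer and clip its entries to $[-1,1]$. For each value of $(t,i_t,\hat x)$, use its indicator multiplied by $\lambda_t$ as a feature. The width is $d=TC\,2^{C(R(D)+o(1))}$. Set $B=1$, $\lambda_{T+1}=0$ and $\lambda_t=\sqrt{2Cd}\,(1+\lambda_{t+1})$.

If $\|W'\|_F\le1$, the function $u\hat x_{i_t}+\gamma\mathcal MQ_{W'}$ depends only on $(t,i_t,\hat x,a)$. In slot $t$ it is bounded by $1+\lambda_{t+1}$. It therefore equals $Q_W$ for some $W$ with $\|W\|_F\le1$. The remaining squared error is $\frac12\mathbb E(x_{i_t}-\hat x_{i_t})^2\le D/2$.

### B. Lower Bound

Suppose that $\beta^2\le D/2$. We may assume $d\le2^C$. Take the constrained fit for $W'=0$ and average its $C$ rows with $u=1$. This gives $f$ with $\|f-\rho\|^2\le D$ and $[f]\le C^{-1/2}$.

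Form $F_0$ using Lemma 1(b), and apply that part of the lemma twice more with $k=1$. By (4), we obtain a field $F$ with
$$
\|F-\mathsf S^2X\|\le\sqrt D+o(1),\qquad[F]=O(C^{-2}).
$$
One more application, with $k=2\lceil C^{3/2}\rceil$, gives a field $G$ with $\|G-\Phi_k(\mathsf SF)\|=O(C^{-1/8})$.

Write $z=\mathsf SF$, and average $|z-x/\sqrt C|^2+C^{1/8}|G-\Phi_k(z)|^2$ over the fibers with $t\le T-4$. Since $T\to\infty$, some fiber satisfies
$$
\mathbb E_x|z-x/\sqrt C|^2\le D+o(1),\qquad\mathbb E_x|G-\Phi_k(z)|^2=o(1). \tag{5}
$$
Fix this fiber, and let $\Pi$ project onto the span of the values of $G$. The measure $\nu$ with density $|z(x)|^2$ has total mass at most $4$.

Put $\alpha=C^{-1/8}$. Call $x$ *light* if the points $y$ for which the lines through $z(x)$ and $z(y)$ meet at angle at most $\alpha$ have $\nu$-mass at most $1/(Cd)$. Points with $z(x)=0$ also count as light. Let $M=\mathbb E_x[\mathbf 1_{\rm light}\Phi_k(z)\Phi_k(z)^\top]$. Since $\cos^{2k}\alpha\le e^{-k\alpha^2}$,
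$$
\|M\|_F^2\le\frac4{Cd}+16e^{-2C^{5/4}}=o(1/d).
$$
Consequently,
$$
\nu(\text{light})=\operatorname{tr}\Pi M+\operatorname{tr}(I-\Pi)M\le\sqrt d\,\|M\|_F+\mathbb E_x|G-\Phi_k(z)|^2=o(1).
$$

Among the lines of the other points, choose a maximal family with pairwise angles above $2\alpha$. Their $\alpha$-neighborhoods are disjoint, so the family has at most $4Cd$ members. The mean squared distance from $z$ to these lines is at most $\nu(\text{light})+16\alpha^2=o(1)$.

By (5), the mean squared distance from $x/\sqrt C$ to the lines is at most $D+o(1)$. The nearest point on a line has norm at most one. Rounding it to a grid of spacing $1/C$ gives a quantizer with at most $12C^2d$ values and distortion $D+o(1)$. Hence $\log_2(12C^2d)\ge C\,R(D+o(1))$. ∎

## Appendix C: Proof of Theorem 2

### A. A Restoring Step

A tensor power can correct a fixed angular error while making different inputs more nearly orthogonal.

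**Lemma 2.** *Let $k\ge12$ be divisible by $4$. For $x$ in any set, let $f_x,g_x$ be unit vectors at angle at most $0.3$. Then there are unit vectors $g'_x$, at angle at most $\arcsin e^{-k/64}$ from $f_x^{\otimes k}$, such that*
$$
32|\langle g'_x,g'_y\rangle|\le\big(32|\langle g_x,g_y\rangle|\big)^{k/2}\quad\text{for all }x,y.
$$

*Proof:* Write $f_x=\langle f_x,g_x\rangle g_x+e_x$, so that $e_x\perp g_x$ and $|e_x|^2\le1/8$. Expand $f_x^{\otimes k}$ into $2^k$ orthogonal terms. Keep those with at most $k/4$ factors $e_x$, and normalize their sum to obtain $g'_x$.

The discarded squared norm is $\Pr\{\mathrm{Bin}(k,|e_x|^2)>k/4\}$. It is at most $e^{-k/32}$ by Hoeffding's inequality, and at most $1/2$ by Markov's inequality.

Any kept term for $x$ and any kept term for $y$ pair $g_x$ with $g_y$ in at least $k/2$ positions. Therefore $|\langle g'_x,g'_y\rangle|\le2\cdot4^k|\langle g_x,g_y\rangle|^{k/2}$. The claim follows from $64\cdot4^k\le32^{k/2}$. ∎

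### B. Iterating the Backups

Let $k=4\lceil\delta^{-1/3}\rceil$, $L=\lfloor c/\delta\rfloor$ and $n=2L+1$. We choose the absolute constant $c$ small, and then $\delta_0$ small.

Averaging the rows with $u=1$ in the best reward fit gives $f$ with $\|f-\rho\|\le\sqrt2/100$. By Lemma 1(a) and (4), $\|F_0-X\|\le0.015$.

To restore lengths, we use a scalar reference $p$ and the map
$$
\Psi(p,z)=\frac{\sqrt2\,p\,z}{\sqrt{p^2+|z|^2}},\qquad\Psi(0,0)=0.
$$
This is $\sqrt2$ times a block of $\Phi_2(p\oplus z)$, so Lemma 1(a) applies to it. Use that lemma to define fields $p_j,F_j$ of order $j\le n$:
$$
\begin{aligned}
&p_1\approx\mathsf S|F_0|,\qquad p_{j+1}\approx\mathsf Sp_j,\qquad F_1\approx\mathsf SF_0,\\
&F_{j+1}\approx\mathsf S\Psi(p_j,F_j)\ \ (j\text{ odd}),\qquad F_{j+1}\approx\mathsf S\Phi_k(F_j)\ \ (j\ge2\text{ even}).
\end{aligned}
$$
We have $\|p_j\|\le1.1(1+O(\delta))^j\le2$. Also, $|\Psi(p,z)|\le\sqrt2|p|$, the map $\Phi_k$ preserves length, and $a_k\delta=O(\delta^{7/12})$. Induction gives $\|F_j\|\le4$. Each approximation of a $p_j$ therefore has error $O(\delta)$ in $L^2$, and each approximation of an $F_j$ has error $O(\delta^{7/12})$.

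Move all fields and errors to order $n$ by powers of $\mathsf S$, keeping their names. Call a point *good* if it meets the four conditions below. The last three probabilities follow from Markov's inequality and a union bound.

| Condition | Failure probability |
|---|---|
| $t<T-n$ | at most $(n+1)\delta$ |
| $\lvert F_0-X\rvert\le1/20$ | at most $0.09$ |
| The absolute errors of the $p_j$ sum to at most $1/20$ | $O(n\delta)$ |
| The error of each $F_j$ is at most $1/20$ | $O(n\delta^{7/6})$ |

These probabilities sum to at most $1/2$. Fix a fiber whose set $\Gamma$ of good points has probability at least $1/2$. On $\Gamma$ we have $|p_j-1|\le0.1$ for every $j$.

We claim the following for $j=2l+1$ and $0\le l\le L$. On $\Gamma$, $|F_j|\ge1/2$, and there are unit vectors $g_x$ within angle $0.2$ of $F_j(x)$ such that
$$
32|\langle g_x,g_y\rangle|\le\big(32|x\cdot y|/C\big)^{(k/2)^l}. \tag{6}
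$$
For $l=0$, take $g_x=x/\sqrt C$, which is within distance $0.1$ of $F_1(x)$.

Suppose the claim holds for $l<L$. Then $\Psi(p_j,F_j)$ is a positive multiple of $F_j$. Its length increases in both $p_j$ and $|F_j|$, so it is at least $0.61$. Hence $|F_{j+1}|\ge0.56$, and the angle between $F_{j+1}(x)$ and $g_x$ is at most $0.2+\arcsin(0.05/0.61)<0.3$.

Apply Lemma 2 to the directions of $F_{j+1}$. We get $|F_{j+2}|\ge0.51$, and the angle between $F_{j+2}(x)$ and $g'_x$ is at most
$$
\arcsin e^{-k/64}+\arcsin(0.05/0.56)<0.2 .
$$
This proves the claim.

### C. Bounding the Rank

Take $l=L$, so that $(k/2)^L\ge(1/\delta)^{c_1/\delta}$ for an absolute constant $c_1>0$. Let $\Pi$ project onto the span of $F_n$ on the fiber, and let $M=\mathbb E_x[\mathbf 1_\Gamma g_xg_x^\top]$. Then
$$
\tfrac12\cos^2(0.2)\le\operatorname{tr}\Pi M\le\sqrt d\,\|M\|_F .
$$
For $q\le(k/2)^L$, inequality (6) and $|\langle g_x,g_y\rangle|\le1$ give
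$$
\|M\|_F^2\le\mathbb E_{x,y}\big(32\,x\cdot y/C\big)^{2q}\le\frac{1024^q(2q-1)!!}{C^q}\le\Big(\frac{1024q}{C}\Big)^q .
$$
Since $\frac14\cos^4(0.2)>1/5$, the theorem follows. ∎

## Appendix D: Proof of Theorem 3

Going backward in time, we use polynomials of growing degree. Before the degree becomes too large, we rotate them slowly onto a small set, tabulate them there, and restart from degree one.

### A. Polynomials and Sampling

Let $\mathcal P_k$ be the polynomials of degree at most $k$ on the cube. The total influence [16] of $\phi$ is
$$
\mathrm{Inf}(\phi)=\sum_S|S|\hat\phi(S)^2=\frac14\sum_i\mathbb E\big(\phi(x)-\phi(x^{\oplus i})\big)^2,
$$
where $x^{\oplus i}$ is $x$ with coordinate $i$ reversed. We have $|\max_by_b-\max_bz_b|^2\le\sum_b(y_b-z_b)^2$ for all real $y_b,z_b$. Thus $\mu=\max_b\phi_b$ satisfies
$$
\|\mu\|^2\le\sum_b\|\phi_b\|^2,\qquad\mathrm{Inf}(\mu)\le\sum_b\mathrm{Inf}(\phi_b). \tag{7}
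$$

Put $m=\lceil6/\delta\rceil$, $\Lambda=\lceil m/\varepsilon^2\rceil$, $k_j=m^{2j}$ and $N=(C+1)^{k_\Lambda}$. Then $\dim\mathcal P_{k_\Lambda}\le N$, and $|\phi|\le\sqrt N\|\phi\|$ on that space.

Let $j<\Lambda$, and let $\phi_1,\dots,\phi_{2C}\in\mathcal P_{k_j}$ satisfy $\sum_b\|\phi_b\|^2\le1$. By (7), the truncation $\mu'$ of their maximum to degree $k_{j+1}$ has $\|\mu-\mu'\|\le1/m$.

There are points $y_1,\dots,y_n$, with $n=N^{O(1)}$, whose empirical norm satisfies
$$
\tfrac12\|\phi\|^2\le\|\phi\|_n^2\le2\|\phi\|^2,\qquad\|\mu-\mu'\|_n\le2/m \tag{8}
$$
for every $\phi\in\mathcal P_{k_\Lambda}$ and every such $\mu$.

To see this, draw the points independently and uniformly. The functions $\phi^2$ with $\|\phi\|\le1$, and the functions $(\mu-\mu')^2$, form $\Lambda+1$ families bounded by $4N$. Each family is parametrized by a unit ball of dimension at most $2CN$, and the parametrization is $8N$-Lipschitz into the supremum norm.

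Apply Hoeffding's inequality with deviation $1/(2m^2)$ on nets of mesh $1/(32Nm^2)$. All empirical means are then within $1/m^2$ of their expectations, except with probability at most
$$
2(\Lambda+1)(1+64Nm^2)^{2CN}\exp\big(-n/(32m^4N^2)\big).
$$
Since $C,m,\Lambda\le N$, this is below one for some $n=N^{O(1)}$, which proves (8).

### B. Rotating onto a Table

We construct spaces $U_1,\dots,U_T$ of functions of $x$, each of dimension at most $2TnN/\varepsilon^2$, such that
$$
\operatorname{dist}\Big(\max_bf_b,\,U_t\Big)\le\delta\Big(\sum_b\|f_b\|^2\Big)^{1/2}\quad\text{for }f_1,\dots,f_{2C}\in U_{t+1}. \tag{9}
$$
If $2^C\le2TnN/\varepsilon^2$, let every $U_t$ contain all functions.

Otherwise, choose disjoint subsets $Z_1,\dots,Z_T$ of the cube, each of size $n$. The complement $Y$ of their union has probability at least $1-\varepsilon^2/(2N)$. Define
$$
E_{l,\theta}\phi=\begin{cases}\cos\theta\cdot\phi&\text{on }Y,\\ \sin\theta\cdot\sqrt{2^C/n}\ \phi(y_s)&\text{at the $s$-th point of }Z_l,\\0&\text{elsewhere.}\end{cases}
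$$
For $0\le\theta\le\pi/2$, this map commutes with maxima, and
$$
\|E_{l,\theta}\phi\|^2=\cos^2\theta\,\|\phi\mathbf 1_Y\|^2+\sin^2\theta\,\|\phi\|_n^2 .
$$
This is at least $\|\phi\|^2/2$ when $\phi\in\mathcal P_{k_\Lambda}$.

Let $\theta_j=\frac\pi{2m}(j-\Lambda+m)_+$. Label slot $t$ by $(l,j)$, where $T-t=(l-1)\Lambda+j$ and $0\le j<\Lambda$. Put
$$
U_t=E_{l,\theta_j}\mathcal P_{k_j}+\{\text{functions supported on }Z_1\cup\dots\cup Z_{l-1}\}.
$$

To verify (9), let $t+1$ have label $(l,j)$ and write $f_b=E_{l,\theta_j}\phi_b+z_b$ accordingly. If every $\phi_b$ vanishes, the fit is exact. Otherwise, scale so that $\sum_b\|\phi_b\|^2=1$, which gives $\sum_b\|f_b\|^2\ge1/2$. The supports are disjoint, so
$$
\max_bf_b=E_{l,\theta_j}\mu+\max_bz_b .
$$
The function $E_{l,\theta_{j+1}}\mu'+\max_bz_b$ belongs to $U_t$. This includes the case $j+1=\Lambda$, because $\theta_\Lambda=\pi/2$. By (7) and (8), $\|\mu\|\le1$ and $\|\mu\|_n\le\sqrt2$. The error is therefore at most
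$$
\frac{\sqrt2\,\pi}{2m}+\frac2m\le\frac\delta{\sqrt2},
$$
which proves (9).

Finally, let the features span all functions of $(t,i_t,x)$ that belong to $U_t$ for each fixed $(t,i_t)$. Squaring (9) and averaging over the slot and the next channel gives $\delta(h)\le\delta$.

When the $U_t$ contain all functions, the reward is fitted exactly. Otherwise, $x_i\mathbf 1_Y\in U_t$ whenever $\theta_j=0$, which excludes at most a fraction $m/\Lambda\le\varepsilon^2$ of the slots. Hence $\varepsilon(h)^2\le\frac12(\varepsilon^2+\varepsilon^2)$.

The width is at most $2CT^2nN/\varepsilon^2=T^2N^{O(1)}$, which has the stated form. ∎

## Appendix E: Proofs for Section IV

*Corollary 1.* The ball $\|W'\|_F\le B$ contains every $W'$ with $\sum_b\|w'_b\cdot h\|^2\le\lambda B^2$. Taking $W'=0$ shows that $\varepsilon(h)\le\beta_{\rm LS}$. Therefore
$$
\gamma B\sqrt\lambda\,\delta(h)\le\beta_{\rm LS}+\varepsilon(h)\le2\beta_{\rm LS}.
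$$
Let $\delta=(c_1/2)\ln\ln q/\ln q$. For large $q$, we have $T\ge1/\delta$ and $(1/\delta)^{c_1/\delta}\ge q+1$. If $\delta(h)\le\delta$, Theorem 2 with $q+1$ would give $d>C^q$ for large $C$. Hence $\delta(h)>\delta$. ∎

*Proposition 1.* For each value of $(t,i_t)$ and each set $S$ with $|S|\le k$, multiply the indicator of that value by $\sqrt{TC/(1+|S|)}\prod_{j\in S}x_j$. These features are orthogonal, have second moments $1/(1+|S|)$, and fit the reward exactly. If $\phi_{b,t,i}$ denotes $w'_b\cdot h$ in slot $t$ with $i_t=i$, then
$$
\|W'\|_F^2=\mathbb E_{t,i}\sum_b\big(\|\phi_{b,t,i}\|^2+\mathrm{Inf}(\phi_{b,t,i})\big).
$$
By (7), truncating each maximum to degree $k$ has mean squared error at most $B^2/(k+2)$. ∎

*Proposition 2.* Choose $Z=-Z$ of size $n$, and put $\pi_0=\Pr\{x\notin Z\}\ge1/2$. Use the normalized indicators of the pairs $(t,x)$ with $x\in Z$, together with $h_0=x_{i_t}\mathbf 1\{x\notin Z\}/\sqrt{\pi_0}$. These features are orthonormal and fit the reward off $Z$.

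On $Z$, every target $\mathcal MQ_{W'}$ is fitted exactly. Off $Z$, its squared norm is at most the squared norm of the column of $W'$ belonging to $h_0$, which has mean $1/d$.

Now let $W'$ have one nonzero row, selecting $h_0$. For each action, the target is $\mathbf 1\{t<T,\,x\notin Z,\,x_i=1\}/\sqrt{\pi_0}$. It has squared norm $(1-1/T)/2$ and is orthogonal to the indicators. Averaging over $i_t$ and applying the Cauchy–Schwarz inequality bounds its inner product with $h_0$ by $1/\sqrt C$ in absolute value. Thus $\delta(h)^2\ge(1-1/T)/2-1/C\ge1/4$. ∎

*Proposition 3.* Consider the Q-functions that have, in each slot $t$, the form
$$
\theta_{t,1}\,u\,x_{i_t}+\theta_{t,2}\,x_i+\theta_{t,3}+\theta_{t,4}\max_jx_j+\theta_{t,5}\min_jx_j .
$$
They use $C+4$ features per slot and include both $r$ and (1). In a backup, maximizing over the next access decision gives $(\theta_{t+1,1}x_i)_+$, which is affine in the sign $x_i$. Maximizing over the next channel gives a multiple of $\max_jx_j$ or of $\min_jx_j$. The backup therefore has the same form. ∎
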